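# Approximation by well-conditioned systems of ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well smooth functions on the unit ball $\mathbf B^d$, $d\ge3$, can be approximated in $L_2$ from the span of a system of ridge functions whose Gram matrix has condition number at most $K$. The number of ridge functions, their directions, and their profiles are arbitrary, but do not depend on the function being approximated. For the unit ball of every Sobolev space $W^\alpha(L_2(\mathbf B^d))$, $\alpha>0$, the best error lies between $c_1e^{-c_2\sqrt K}$ and $c_3e^{-c_4\sqrt K}$. Thus a condition number of order $\log^2(1/\varepsilon)$ is necessary and sufficient for accuracy $\varepsilon$. Sufficiency holds on every convex body, with a number of ridge functions polynomial in $1/\varepsilon$. The proof of necessity also shows that polynomial interpolation of degree $n$ on $\mathbf S^{d-1}$, $d\ge3$, has Gram condition number at least $c\log^2n$, whatever the nodes and weights.

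**Key words.** ridge functions, neural networks, condition number, Riesz sequences, interpolation on the sphere

**AMS subject classifications.** 41A25, 41A30, 41A63, 42C15

## 1. Introduction

Let $\Omega\subset\mathbf R^d$ be a convex body. A ridge function on $\Omega$ is an element of $L_2(\Omega)$ of the form $R(\mathbf x)=r(\mathbf x\cdot\omega)$. We call $\omega\in\mathbf S^{d-1}$ its direction and $r$ its profile. Linear combinations of ridge functions are the outputs of neural networks with one hidden layer.

The *condition number* $\kappa(\mathcal R)$ of a finite or countable system $\mathcal R=\{R_j\}$ is the smallest ratio $B/A$ for which

$$A\sum|a_j|^2\le\Big\|\sum a_jR_j\Big\|_{L_2(\Omega)}^2\le B\sum|a_j|^2\tag{1.1}$$

for all finite sequences $(a_j)$. It measures how stably the coefficients are determined by their sum.

The disk has an orthonormal basis of ridge polynomials with equally spaced directions [LS], and DeVore, Oskolkov, and Petrushev [DOP] based their theory of ridge approximation on it. Petrushev [P] carried that theory to $\mathbf B^d$, $d\ge3$. He pointed out that no counterpart of the equally spaced directions was available, and used a redundant family obtained from a cubature formula. This preserves the rates of approximation but gives up orthogonality. We ask how much stability can be recovered.

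Write $E(f,\mathcal R)$ for the $L_2(\Omega)$ distance from $f$ to the span of $\mathcal R$, and put

$$\mathcal E_\alpha(K,\Omega):=\inf_{\kappa(\mathcal R)\le K}\ \sup_{\|f\|_{W^\alpha(L_2(\Omega))}\le1}E(f,\mathcal R),\tag{1.2}$$

where the infimum is over all systems of ridge functions. Our main result, Theorem 7.2, states that for $d\ge3$ and $\alpha>0$,

$$c_1e^{-c_2\sqrt K}\le\mathcal E_\alpha(K,\mathbf B^d)\le c_3e^{-c_4\sqrt K},\qquad K\ge1,\tag{1.3}$$

with positive constants depending on $d$ and $\alpha$. The upper estimate holds for every convex body (Theorem 4.1). The lower estimate depends on the shape of the domain, since $\mathcal E_\alpha(1,\Omega)=0$ for the disk and for cubes.

Most work on ridge approximation measures cost by the number of terms; see [MSX] and its references. Stable bases of ReLU ridge functions are known on cubes [SV]. The ridgelets of Candès [C] form frames, and the orthonormal ridgelets of Donoho [Do] are not true ridge functions. Restricting a Fourier basis from a cube to a subdomain gives accurate but severely ill-conditioned systems [AH]. Condition numbers of particular networks on the ball are estimated in [BD]. We know of no earlier ridge systems on $\mathbf B^d$, $d\ge3$, that reach accuracy $\varepsilon$ with a condition number growing more slowly than a power of $1/\varepsilon$.

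The closest predecessors of our lower estimate are the theorems of Ortega-Cerdà [OC] and Wan [W] that balls have no Riesz basis of exponentials. Our proof shares its geometric core with Wan's: two balls are moved along a curve, and each point enters or leaves them a bounded number of times. For exponentials, translating the domain merely changes the phases of the coefficients. This fails for arbitrary profiles. We instead multiply the coefficients by functions of the direction, which leads to noncommuting projections acting at all polynomial degrees at once.

The upper estimate starts from the observation that sums of *two* ridge functions can be made orthonormal. We then force the two summands to receive the same coefficient by joining them with a chain of highly oscillating ridge functions. A chain of length $T\asymp\log(1/\varepsilon)$ suffices. As for the discrete Laplacian on a path, the resulting condition number is of order at most $T^2$.

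The paper is arranged as follows. Sections 2 and 3 construct the pairs and the chains, and section 4 proves the upper estimate. Sections 5 and 6 prepare the lower estimate, which is proved in section 7. Section 8 contains applications and open questions. Two computations are left to the appendix.

The letters $c,C$ denote positive constants that depend at most on $d,\alpha,\Omega$ and may change from line to line. For vectors, $O(\cdot)$ refers to the norm. The auxiliary notation of sections 2–4 is independent of that of sections 5–9.

## 2. An orthonormal system of sums of two ridge functions

Let $d\ge2$, $q:=d-1$, and write $\mathbf x=(t,z)\in\mathbf R\times\mathbf R^q$. Affine changes of variables preserve ridge functions and condition numbers. By John's theorem [J], the largest ellipsoid in $\Omega$ touches $\partial\Omega$ at points whose normals span $\mathbf R^d$. We may therefore assume that $2a_0\mathbf B^d\subset\Omega\subset\mathbf B^d$ for some $a_0>0$, and that there are boundary points $p_1,\dots,p_q$ with

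$$\{z_\nu>C|\mathbf x|^2\}\subset\Omega-p_\nu\subset\{z_\nu\ge0\},\qquad\nu=1,\dots,q.\tag{2.1}$$

Fix a large integer $N$. Let $\lambda=(\lambda_0,\lambda')$ run over the points of $(\mathbf Z+\frac12)\times\mathbf Z^q$ with $\lambda_0>0$ and $|\lambda|\le N$. There are $V\le CN^d$ of them. Put

$$r_\lambda(\mathbf x):=\sqrt2\,(2\pi)^{-d/2}e^{i\lambda\cdot\mathbf x}=\varrho_\lambda(t+\theta_\lambda\cdot z),\qquad\theta_\lambda:=\lambda'/\lambda_0.$$

Then $|\theta_\lambda|\le2N$. Without the restriction $|\lambda|\le N$, the real and imaginary parts of the $r_\lambda$ form an orthonormal basis of $L_2([-\pi,\pi]^d)$. The next lemma is Naimark's dilation, with the extra dimensions placed among the functions of $t$.

**Lemma 2.1.** *There are complex functions $h_\lambda=h_\lambda(t)$, with supremum norms and Lipschitz constants on $\mathbf R$ at most $CN^{2d}$, such that for $\mathbf a\in\mathbf C^V$,*

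$$\Big\|\operatorname{Re}\sum a_\lambda(r_\lambda+h_\lambda)\Big\|^2=\Big\|\operatorname{Re}\sum a_\lambda r_\lambda\Big\|^2+\Big\|\operatorname{Re}\sum a_\lambda h_\lambda\Big\|^2=|\mathbf a|^2\tag{2.2}$$

*in $L_2(\Omega)$. For every real $f$ in the unit ball of $W^\alpha(L_2(\Omega))$ there is $\mathbf a$ with $|\mathbf a|\le C$ and*

$$\Big\|f-\operatorname{Re}\sum a_\lambda(r_\lambda+h_\lambda)\Big\|\le CN^{-\alpha'/2},\qquad\alpha':=\min(\alpha,1/4).\tag{2.3}$$

*Proof.* The Gram matrix $\Gamma$ in $L_2(\Omega)$ of the $2V$ functions $\operatorname{Re}r_\lambda,\operatorname{Im}r_\lambda$ satisfies $0\le\Gamma\le I$. Consider the real span of $\sin(k\pi t/a_0)\mathbf 1_{[0,a_0]}(t)$, $1\le k\le4V$. On it the norms of $L_2(\Omega)$ and $L_2[0,a_0]$ are uniformly equivalent. Hence its unit vectors have supremum norm and Lipschitz constant at most $CV^{3/2}$.

This span contains a $2V$-dimensional subspace orthogonal to all $r_\lambda$. In that subspace choose $\operatorname{Re}h_\lambda,\operatorname{Im}h_\lambda$ with Gram matrix $I-\Gamma$. This gives (2.2).

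Since $\alpha'<1/2$, extension by zero is bounded from $W^{\alpha'}(L_2(\Omega))$ to $W^{\alpha'}(L_2(\mathbf R^d))$; see [G, section 1.4]. So the partial Fourier sum $S=\operatorname{Re}\sum a_\lambda r_\lambda$ of $f\mathbf 1_\Omega$ satisfies $\|f-S\|\le CN^{-\alpha'}$ and $|\mathbf a|\le\|f\|$. By (2.2),

$$\Big\|\operatorname{Re}\sum a_\lambda h_\lambda\Big\|^2\le\|f\|^2-\|S\|^2\le CN^{-\alpha'}.\qquad\square$$

## 3. Chains of Cauchy kernels

Choose the integer $T$ so that $Z:=2^T$ lies in $[N^{10d},2N^{10d})$. A *channel* is a pair $(\lambda,j)$ with $-2T\le j\le2T$. Its scale is $s=2^{T-|j|}$. Its center is $\gamma=\theta_\lambda$ if $j<0$, and $\gamma=0$ if $j\ge0$. We assign to it the unit vector $u_{\lambda,j}\in L_2(\mathbf R^q)$ given by

$$u_{\lambda,j}(y)=\prod_{\nu=1}^q\sqrt{2s}\,e^{(-s+i\gamma_\nu)y_\nu}\mathbf 1_{\{y_\nu>0\}},\qquad\hat u_{\lambda,j}(\theta)=\prod_{\nu=1}^q\frac{\sqrt{2s}}{s+i(\theta_\nu-\gamma_\nu)}.$$

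As $j$ increases, $\hat u_{\lambda,j}$ starts concentrated at $\theta_\lambda$, spreads out, and then concentrates at $0$.

Let $B_{\lambda,j,\nu}$ and $L_{\lambda,j}$ (for $j<2T$) be the Fourier multipliers with symbols

$$\frac{s+i(\theta_\nu-\gamma_\nu)}{s-i(\theta_\nu-\gamma_\nu)}\qquad\text{and}\qquad\frac{\hat u_{\lambda,j+1}}{\hat u_{\lambda,j}}.$$

Each symbol is a product of at most $q$ factors $c'+c''s'/(s'\pm i(\theta_\nu-\gamma'))$, with $c',c''$ bounded and $s'\ge1/Z$. For $j=-1$ this uses $|\theta_\lambda|\le Z$. Thus these operators are convolutions with measures $\mu$ satisfying

$$|\mu|(\mathbf R^q)\le C,\qquad|\mu|(\{|y|>Z^6\})\le Ce^{-Z}.\tag{3.1}$$

Let $g=(g_{\lambda,j})$ be a family of functions in $L_2(\mathbf R^q)$, with $\|g\|^2:=\sum\|g_{\lambda,j}\|^2$. Its *tests* are the functions

$$\mathbf 1_{\{y_\nu<0\}}\,g_{\lambda,j},\qquad\mathbf 1_{\{y_\nu>0\}}\,B_{\lambda,j,\nu}g_{\lambda,j},\qquad\mathbf 1_{\{\pm y_1>0\}}\,(g_{\lambda,j+1}-L_{\lambda,j}g_{\lambda,j}).\tag{3.2}$$

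Each test has the form $\mathbf 1_Hv(g)$, with $H$ a coordinate half-space. It involves at most two channels, and each channel occurs in at most $2q+4$ tests. Let $\mathcal Mg$ be the family of all tests, and put

$$\mathcal Og:=\operatorname{Re}\sum_\lambda(a_{\lambda,-2T}\,r_\lambda+a_{\lambda,2T}\,h_\lambda),\qquad a_{\lambda,j}:=\langle g_{\lambda,j},u_{\lambda,j}\rangle.$$

Both $\mathcal M$ and $\mathcal O$ have norm at most $C$.

**Lemma 3.1.** *The family $u(\mathbf a):=(a_\lambda u_{\lambda,j})$ satisfies $\mathcal Mu(\mathbf a)=0$ and $\mathcal Ou(\mathbf a)=\operatorname{Re}\sum a_\lambda(r_\lambda+h_\lambda)$. For every $g$,*

$$\|g\|\le CT(\|\mathcal Mg\|+\|\mathcal Og\|).\tag{3.3}$$

*Proof.* Fix a channel and suppose first that $q=1$. The functions $B^ku$, $k\in\mathbf Z$, form the (modulated) Laguerre orthonormal basis of $L_2(\mathbf R)$. Those with $k\le0$ span $L_2(0,\infty)$, and the others span $L_2(-\infty,0)$. Hence

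$$\|\mathbf 1_{\{y<0\}}g\|^2+\|\mathbf 1_{\{y>0\}}Bg\|^2=\|g\|^2-|\langle g,u\rangle|^2.$$

For general $q$, apply this in each variable. The corresponding projections commute. So the first two kinds of tests vanish on $u_{\lambda,j}$, and their squared norms sum to at least $\|g_{\lambda,j}-a_{\lambda,j}u_{\lambda,j}\|^2$. Since $L_{\lambda,j}u_{\lambda,j}=u_{\lambda,j+1}$, we obtain the first assertion and

$$\sum\|g_{\lambda,j}-a_{\lambda,j}u_{\lambda,j}\|^2+\sum|a_{\lambda,j+1}-a_{\lambda,j}|^2\le C\|\mathcal Mg\|^2.$$

Put $\mathbf a_j:=(a_{\lambda,j})_\lambda$. The Cauchy–Schwarz inequality gives $|\mathbf a_j-\mathbf a_{-2T}|\le C\sqrt T\|\mathcal Mg\|$. By (2.2), it follows that $|\mathbf a_j|\le\|\mathcal Og\|+C\sqrt T\|\mathcal Mg\|$ for each $j$. Summing the squares over $j$ proves (3.3). $\square$

## 4. Well-conditioned approximation on convex bodies

We now reproduce $\mathcal M$ and $\mathcal O$ with ridge functions. The Fourier variable $\theta$ will correspond to the direction of $(1,\theta)$.

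Let $D:=Z^6$ and $L:=Z^A$, where $A$ is a large constant depending only on $d$. Let $Q:=[-6L,6L]^q$ and $B_r:=\{|y|\le r\}$. Let $\mathcal T$ be the span of the functions

$$e_\theta(y):=|Q|^{-1/2}e^{i\theta\cdot y},\qquad\theta\in\frac{\pi}{6L}\mathbf Z^q,\quad|\theta|\le D,$$

which are orthonormal on $Q$. We write $\|\cdot\|_X$ for the norm of $L_2(X)$. By the Cauchy–Schwarz inequality,

$$\|v\|_\infty+\|\nabla v\|_\infty\le CD^{q+1}\|v\|_Q,\qquad v\in\mathcal T.\tag{4.1}$$

The following lemma shows that the boundary of $\Omega$ can perform a test.

**Lemma 4.1.** *Let $H=\{\pm y_\nu>0\}$, $L\le k\le2L$, and $I=\pm[k,k+L^{3/4}]$, with the same sign. For $v\in\mathcal T$ define*

$$F(p_\nu+(t,z)):=k^{q/2}(2\pi|I|)^{-1/2}\int_Ie^{i\rho t}v(\rho z)\,d\rho.\tag{4.2}$$

*If $A$ and $N$ are large enough, then*

$$\big|\,\|F\|_\Omega-\|v\|_{H\cap Q}\big|\le\|v\|_{Q\setminus B_{3D}}+Z^{-1}\|v\|_Q.$$

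*Proof.* We take the plus sign, the other case being symmetric, and assume $\|v\|_Q=1$. On $\Omega-p_\nu$ we have $|z|\le2$, so $\rho z\in Q$. Plancherel's theorem gives

$$\int_{\mathbf R}|F(p_\nu+(t,z))|^2dt=\frac{k^q}{|I|}\int_I|v(\rho z)|^2d\rho.$$

Hence the part of $\Omega-p_\nu$ outside the tube $|z|\le3D/k$ contributes at most $\|v\|_{Q\setminus B_{3D}}$ to the norm.

In the tube, replace $v(\rho z)$ by $v(kz)$. By Plancherel's theorem and (4.1), the error has norm at most $CD^{2q+2}L^{-1/4}$. The resulting function is $k^{q/2}w(t)v(kz)$, where $\|w\|_{\mathbf R}=1$ and $|w(t)|\le CL^{-3/8}/|t|$. Its norm on the half-tube $z_\nu>0$ is $\|v\|_{H\cap B_{3D}}$.

By (2.1), a point of this half-tube belongs to $\Omega-p_\nu$ unless $|t|>L^{-2/3}$ or $kz_\nu\le CL^{-1/3}$. These two sets contribute at most $CL^{-1/12}$ and $CD^{3q+1}L^{-1/3}$ to the squared norm. Thus, up to $Z^{-1}$, both $\|F\|_\Omega$ and $\|v\|_{H\cap Q}$ lie between $\|v\|_{H\cap B_{3D}}$ and that number plus $\|v\|_{Q\setminus B_{3D}}$. $\square$

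**Theorem 4.1.** *Let $\Omega\subset\mathbf R^d$, $d\ge2$, be a convex body, and let $\alpha>0$. For each $0<\varepsilon<1/2$ there is a system $\mathcal R$ of at most $\varepsilon^{-C}$ real ridge functions such that*

$$\kappa(\mathcal R)\le C\log^2(1/\varepsilon)\qquad\text{and}\qquad E(f,\mathcal R)\le\varepsilon\|f\|_{W^\alpha(L_2(\Omega))}$$

*for all $f\in W^\alpha(L_2(\Omega))$. The constant $C$ depends only on $\Omega$ and $\alpha$.*

*Proof.* Let $g=(g_{\lambda,j})$ have all its components in $\mathcal T$. Put $g^\flat:=g\mathbf 1_{B_{2D}}$ and

$$\tau:=\|g\|_{Q\setminus B_{2D}},\qquad\tau':=\|g\|_{Q\setminus B_D}.$$

We associate with $g$ three kinds of functions on $\Omega$, each linear in $g$.

*Test blocks.* For each test $\mathbf 1_Hv(g)$ in (3.2), form the function (4.2) with $v=v(g)\in\mathcal T$. The values of $k$ are chosen below.

By (3.1), the convolving measures can be truncated to $B_D$ with an exponentially small error. After truncation, $v(g^\flat)$ is supported in $B_{3D}\subset Q$. Also, $g$ differs from the periodization of $g^\flat$ by $\tau$ in $L_2(Q)$. Lemma 4.1 therefore gives

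$$\Big(\sum_{\rm test}\|F\|_\Omega^2\Big)^{1/2}=\|\mathcal Mg^\flat\|+O(\tau+Z^{-1}\|g\|_Q).\tag{4.3}$$

*Outer blocks.* Take a maximal set of points $w\in Q\setminus B_{2D}$ such that $|w-w'|\ge a_0\min(|w|,|w'|)/10$ for $w\ne w'$. Each dyadic shell contains at most $C$ of them, and the balls $w+B_{a_0|w|/10}$ cover $Q\setminus B_{2D}$. For each channel and each $w$, put

$$F(t,z):=k^{q/2}e^{ikt}g_{\lambda,j}(w+kz),\qquad|w|/10\le k\le|w|/5,$$

and assign to this block the degenerate interval $I=\{k\}$.

Its squared norm is $\int|g_{\lambda,j}(y)|^2\ell((y-w)/k)\,dy$, where $\ell(z)$ is the length of the chord of $\Omega$ over $z$. We have $a_0\mathbf 1_{B_{a_0}}\le\ell\le2\cdot\mathbf 1_{B_1}$. The balls $w+B_{|w|/5}$ have bounded overlap modulo periods and miss all periodic copies of $B_D$. Consequently,

$$c\tau^2\le\sum_{\rm outer}\|F\|_\Omega^2\le C\tau'^2.\tag{4.4}$$

*The output block.* For the channel $(\lambda,-2T)$, write $g_{\lambda,-2T}=\sum c_\theta e_\theta$ and form

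$$|Q|^{-1/2}\sum_\theta c_\theta\,\overline{\hat u_{\lambda,-2T}(\theta)}\,\varrho_\lambda(t+\theta\cdot z).$$

For $(\lambda,2T)$ do the same with $h_\lambda$ in place of $\varrho_\lambda$. Let $F_0$ be the sum of these $2V$ functions.

These channels have scale $1/Z$. Comparison of sums with integrals gives

$$|Q|^{-1}\sum_\theta|\hat u(\theta)|^2\le C,\qquad|Q|^{-1}\sum_\theta|\hat u(\theta)|^2\min(1,|\theta-\gamma|^2)\le C/Z.$$

So replacing $\theta$ by the center $\gamma$ in the arguments of the profiles changes $F_0$ by at most $CN^{2d}(V/Z)^{1/2}\|g\|_Q$. After this replacement, the coefficient of each profile is $\int_{\mathbf R^q}g_{\lambda,j}\bar u_{\lambda,j}$. The part of this integral outside $B_{2D}$ is exponentially small. Therefore

$$\operatorname{Re}F_0=\mathcal Og^\flat+O(Z^{-1/4}\|g\|_Q).\tag{4.5}$$

The same bounds give $|F_0|+|\partial_tF_0|\le Z\|g\|_Q$.

*Almost orthogonality.* There are at most $CN^dT^2\le Z$ test and outer blocks. Choose the values of $k$ for the test blocks equally spaced in $[L,2L]$. Then choose those for the outer blocks one at a time, at distance at least $Z^4$ from each other and at least $L^{3/4}$ from the intervals $\pm I$ of the test blocks. This is possible because each permitted range has length at least $Z^6/5$, and length at least $L/4$ if it comes near one of those intervals.

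Each test or outer block has the form $\int_Ie^{i\rho t}dm_z(\rho)$, where the total variations satisfy $\int\|m_z\|^2dz\le C(1+|I|)\|g\|_Q^2$. Here $z$ ranges over the projection of $\Omega$. The conjugate block has the same form with $-I$. Integrating first over the chords parallel to the $t$-axis gives

$$|\langle F,F'\rangle|\le C\,\frac{(1+|I|)^{1/2}(1+|I'|)^{1/2}}{\operatorname{dist}(I,I')}\|g\|_Q^2\le CZ^{-4}\|g\|_Q^2$$

for any two different members of the list of blocks and their conjugates. Integration by parts in $t$ gives the bound $CZ^{-4}\|g\|_Q^2$ for $\langle F,\operatorname{Re}F_0\rangle$ as well. Thus $\mathcal Sg:=\operatorname{Re}(F_0+\sum F)$ satisfies

$$\|\mathcal Sg\|^2=\|\operatorname{Re}F_0\|^2+\tfrac12\sum\|F\|^2+O(Z^{-2}\|g\|_Q^2),$$

and the same identity holds with $F_0$ omitted. Together with (4.3)–(4.5), this yields

$$\|\mathcal Mg^\flat\|+\|\mathcal Og^\flat\|+\tau\le C\|\mathcal Sg\|+CZ^{-1/4}\|g\|_Q,\tag{4.6}$$

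$$\|\mathcal Sg-\mathcal Og^\flat\|\le C\big(\|\mathcal Mg^\flat\|+\tau'+Z^{-1/4}\|g\|_Q\big).\tag{4.7}$$

*The system.* Let $\mathcal R$ consist of the functions $\mathcal Sg$ for which $g$ equals $e_\theta$ or $ie_\theta$ in one channel and vanishes in the others. Every block of such a $g$ is a function of $t+\theta\cdot z$. So $\mathcal R$ consists of at most $N^C$ real ridge functions.

These $g$ form a real orthonormal basis of the coefficient space. By (3.3), (4.6), and (4.7), for large $N$,

$$cT^{-1}\|g\|_Q\le\|\mathcal Sg\|\le C\|g\|_Q.$$

Hence $\kappa(\mathcal R)\le CT^2\le C\log^2N$.

Finally, given $\mathbf a$, let $g$ be the projection onto $\mathcal T$ of the periodization of $u(\mathbf a)$. Its coefficients are $a_\lambda|Q|^{-1/2}\hat u_{\lambda,j}(\theta)$. In each channel the omitted coefficients have squared sum at most $C|a_\lambda|^2Z/D$. Therefore $g^\flat-u(\mathbf a)$ and $\tau'$ are $O(Z^{-1}|\mathbf a|)$. By Lemma 3.1 and (4.7),

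$$\Big\|\mathcal Sg-\operatorname{Re}\sum a_\lambda(r_\lambda+h_\lambda)\Big\|\le C\sqrt T\,Z^{-1/4}|\mathbf a|\le C|\mathbf a|/N.$$

Apply (2.3) with $N\asymp\varepsilon^{-2/\alpha'}$ sufficiently large. $\square$

## 5. Ridge functions on the ball

From now on $d\ge3$, $\Omega=\mathbf B^d$, and scalars are complex. Complexification does not change the condition number of a real system.

The sphere $\mathbf S:=\mathbf S^{d-1}$ carries normalized measure. Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, on which $-\Delta$ equals $\Lambda_\ell:=\ell(\ell+d-2)$. Put

$$\Pi_m:=\mathcal H_m\oplus\mathcal H_{m-2}\oplus\cdots,\qquad\nu_m:=\dim\Pi_m\asymp(m+1)^{d-1}.$$

Let $k_m$ be the reproducing kernel of $\Pi_m$. Let $\mathcal U_m$ be the Gegenbauer polynomial $C_m^{d/2}$, normalized so that $\mathcal U_m(\mathbf x\cdot\omega)$ is a unit vector of $L_2(\mathbf B^d)$.

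We use the decomposition in [P, Theorem 3.1, (3.10), (3.17)] in the following form. There is a unitary map from $L_2(\mathbf B^d)$ onto $\bigoplus_{m\ge0}\Pi_m$ which sends $\mathcal U_m(\mathbf x\cdot\omega)$ to $\nu_m^{-1/2}k_m(\cdot,\omega)$ in the $m$th summand. It sends the polynomials of degree at most $n$ onto $\bigoplus_{m\le n}\Pi_m$.

We thus regard $L_2(\mathbf B^d)$ as a subspace of $\mathbf L:=\bigoplus_{m\ge0}L_2(\mathbf S)$, and call $m$ the *level*. For even $D\ge0$, let $P_D$ project the component at each level $m$ onto the spherical polynomials of degree at most $m+D$. Write $P:=P_0$.

Let $R_j=\sum_m\hat r_j(m)\,\mathcal U_m(\mathbf x\cdot\omega_j)$ satisfy (1.1) with $A=1$ and $B=K$. Bessel's inequality, summed over an orthonormal basis of level $m$, gives $\sum_j|\hat r_j(m)|^2\le K\nu_m$. For $\mathbf a\in\ell_2$ we may therefore define

$$(E_D\mathbf a)_m:=\nu_m^{-1/2}\sum_ja_j\hat r_j(m)\,k_{m+D}(\cdot,\omega_j)\in\Pi_{m+D}.$$

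In particular $E_0\mathbf a=\sum a_jR_j$. For a function $u$ on $\mathbf S$, write $u\mathbf a:=(u(\omega_j)a_j)$. The reproducing property gives, for even $D$ and $D'$,

$$P_{D'}(uE_{D+D'}\mathbf a)=E_{D'}(u\mathbf a),\qquad u\in\Pi_D.\tag{5.1}$$

Given $M$, the superscripts "hi" and "lo" denote restriction to the levels $m\ge M$ and $m<M$.

**Lemma 5.1.** *There is $C_0=C_0(d)$ such that, for even $D\ge2$ and $M\ge C_0D$,*

$$\|E_D^{\rm hi}\|\le C\sqrt K,\qquad\|E_{2D}^{\rm lo}\|_{HS}^2\le CKM^d.$$

*Proof.* The first estimate is proved in Appendix A1. The squared Hilbert–Schmidt norm equals $\sum_{m<M}\sum_j|\hat r_j(m)|^2\nu_{m+2D}/\nu_m$, which is at most $K\sum_{m<M}\nu_{m+2D}$. $\square$

## 6. A family of almost commuting projections

Let $N$ be a large integer and set

$$\eta:=N^{-1/160},\qquad\sigma:=N^{-3/8},\qquad M:=N^{3/4}\eta^{-4},\qquad D:=2\lceil10N^{3/4}\rceil.$$

Let $\mu_1,\dots,\mu_S$ be the quadratic monomials in $\xi\in\mathbf S$, with $\mu_1=\xi_1\xi_2$ and $\mu_2=\xi_1\xi_3$. For $b\in[0,1]$ and $|t|\le1$, put

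$$\varphi_{b,t}:=N^{3/4}b\,\mu_2+N^{1/2}\Big[\Big(t-\frac{b^2}2\Big)\mu_1+\eta^2\sum_{l=1}^Sb^{l+2}\mu_l\Big].$$

Since $|\varphi_{b,t}|\le2N^{3/4}$, Taylor's formula provides $u\in\Pi_D$ with

$$\|e^{i\varphi_{b,t}}-u\|_\infty\le e^{-N^{3/4}}.\tag{6.1}$$

Write $\varphi_b^\pm:=\varphi_{b,\pm\eta}$ and $P_b^\pm:=e^{-i\varphi_b^\pm}Pe^{i\varphi_b^\pm}$. At a level $m\ge M$, define

$$X:=\frac{-\Delta-\Lambda_m}{2mN^{1/2}},\qquad X_{b,t}:=e^{-i\varphi_{b,t}}Xe^{i\varphi_{b,t}}.$$

Then $P_b^\pm$ is the spectral projection of $X_{b,\pm\eta}$ on $(-\infty,0]$.

Fix smooth real zonal functions $\psi_p(\xi)=\psi(p\cdot\xi)$, supported in $|\xi-p|\le\sigma$, with $\|\psi_p\|=1$, $\|\nabla\psi_p\|\le C/\sigma$, and $\|\Delta\psi_p\|\le C/\sigma^2$.

We first find one function that is nearly fixed by every $P_b^-$ and nearly annihilated by every $P_b^+$.

**Lemma 6.1.** *Let $N\le m\le(1+\eta^2)N$ and $\vartheta:=\arg(\xi_1+i\xi_2)$. The unit vector $G_m:=2^{-1/2}(\psi_{e_1}+\psi_{-e_1})e^{im\vartheta}$ has parity $(-1)^m$, and at level $m$ it satisfies*

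$$\|X_{b,t}G_m-tG_m\|\le C\eta^2.\tag{6.2}$$

*Proof.* Put $\Phi:=m\vartheta+\varphi_{b,t}$. The product rule gives

$$2mN^{1/2}X_{b,t}G_m=(|\nabla\Phi|^2-m^2)G_m+O(N/\sigma).$$

By parity it suffices to work near $e_1$. There $\nabla\vartheta$ and $\nabla\mu_1$ equal $e_2+O(\sigma)$, while $\nabla\mu_2=e_3+O(\sigma)$ and $|\nabla\vartheta|^2=1+O(\sigma^2)$. Therefore

$$\frac{|\nabla\Phi|^2-m^2}{2mN^{1/2}}=t-\frac{b^2}2+\frac{Nb^2}{2m}+O(\eta^2+N^{-1/8})=t+O(\eta^2).\qquad\square$$

Next we approximate all the $P_b^\pm$ simultaneously by multiplication operators. Put $\delta:=\eta^{1/(S+2)}$.

**Lemma 6.2.** *For each $m\ge M$ there are an isometry $J:L_2(\mathbf S)\to L_2(\mathcal Z)$ and indicator functions $\chi^+,\chi^-,\beta$ on $[0,1]\times\mathcal Z$ with the following properties. The constants do not depend on $m$.*

(a) *For each $z\in\mathcal Z$, the functions $\chi^\pm(\cdot,z)$ are indicators of unions of at most $C$ intervals, and $\int_0^1\beta(b,z)\,db\le C\delta$. Moreover, $\chi^+(1-\chi^-)\le\beta$.*

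(b) *If $F$ is a spherical polynomial of degree at most $2m$, then $e:=JP_b^\pm F-\chi_b^\pm JF$ satisfies*

$$\|(1-\beta_b)e\|\le C\eta\|F\|,\qquad\|\beta_be\|\le2\|\beta_bJF\|+C\eta^{1/2}\|F\|.$$

*Proof.* Let $Y_\ell$ be $(\xi_1+i\xi_2)^\ell$, normalized in $L_2(\mathbf S)$. On $\mathcal Z:=\mathbf S\times SO(d)\times\{0,1,\dots\}$, with normalized measures on the first two factors, define

$$JF(p,O,\ell):=(\dim\mathcal H_\ell)^{1/2}\langle\psi_pF,\,Y_\ell\circ O^{-1}\rangle.$$

This is an isometry by Schur's orthogonality relations and $\int\psi_p(\xi)^2dp=1$.

Let $o_1,o_2$ be the first two columns of $O$, and put

$$\zeta:=(p\cdot o_1)o_2-(p\cdot o_2)o_1,\qquad v_l:=\frac\ell m\,\zeta\cdot\nabla\mu_l(p),$$

$$h_{b,t}:=\frac{\Lambda_\ell-\Lambda_m}{2mN^{1/2}}+N^{1/4}bv_2+\Big(t-\frac{b^2}2\Big)v_1+\frac{Nb^2}{2m}|\nabla\mu_2(p)|^2+\eta^2\sum_lb^{l+2}v_l.$$

Appendix A2 shows that, for smooth $F$,

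$$\|JX_{b,t}F-h_{b,t}JF\|\le C\eta^4(\|F\|+m^{-1}\|\nabla F\|).\tag{6.3}$$

Let $\mathcal Z_0$ be the set where $\ell\ge m/2$ and $|\zeta|<1/2$. Since $|\zeta|=|(o_1+io_2)\cdot p|$, at these points $|Y_\ell\circ O^{-1}|\le(\dim\mathcal H_\ell)^{1/2}(3/4)^\ell$ on the support of $\psi_p$. Hence $\|\mathbf 1_{\mathcal Z_0}J\|\le\eta$. We let all three indicators vanish on $\mathcal Z_0$.

Elsewhere write $h^\pm:=h_{b,\pm\eta}$. Let $\chi^\pm$ be the indicator of $\{h^\pm\le0\}$, and let $\beta$ be that of

$$\{|h^+|\le\eta^3\}\cup\{|h^-|\le\eta^3\}\cup\{h^+\le0<h^-\}.\tag{6.4}$$

(a) The $h^\pm$ are polynomials in $b$ of degree at most $S+2$, so only the measure estimate needs proof. If $\ell<m/2$, the first term of $h_{b,t}$ is at most $-cN^{1/4}\eta^{-4}$ and the others are $O(N^{1/4})$. Then (6.4) is empty.

Suppose that $\ell\ge m/2$ and $|\zeta|\ge1/2$. The quadratic form $(p\cdot\xi)(\zeta\cdot\xi)$ has gradient $\zeta$ at $p$, so $\max_l|v_l|\ge c$. By the Remez inequality, a polynomial of degree at most $S+2$ with a coefficient of modulus at least $a>0$ can be bounded by $C\eta a$ only on a subset of $[0,1]$ of measure $O(\delta)$. With $a=c\eta^2$, this handles the first two sets in (6.4).

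On the third set, $v_1<0$ and $|h_{b,0}|\le\eta|v_1|$. The coefficient of $b^2$ in $h_{b,0}$ is then at least $|v_1|/2$, because its two contributions have the same sign. The same inequality applies.

(b) Abbreviate $\varphi=\varphi_b^\pm$, $\tilde X=X_{b,\pm\eta}$, and $h=h^\pm$. On the range of $P_b^\pm$ we have $\tilde X\le0$ and $\|\nabla F_1\|\le Cm\|F_1\|$. For $F_1$ in this range, (6.3) gives

$$\Big\|\frac d{ds}\,\mathbf 1_{\{h>\eta^3\}}e^{-sh}Je^{s\tilde X}F_1\Big\|\le C\eta^4e^{-s\eta^3}\|F_1\|,\qquad s\ge0.$$

Integrating over $s$, as in the usual proof of the Davis–Kahan theorem [DK], gives $\|\mathbf 1_{\{h>\eta^3\}}JF_1\|\le C\eta\|F_1\|$.

With the signs reversed, we get $\|\mathbf 1_{\{h<-\eta^3\}}JF_2\|\le C\eta\|F_2\|$ whenever $e^{i\varphi}F_2$ contains only degrees in $(m,3m]$. By (6.1), $(I-P_b^\pm)F$ is within $\eta\|F\|$ of such an $F_2$. Since

$$e=(1-\chi_b^\pm)JP_b^\pm F-\chi_b^\pm J(I-P_b^\pm)F,$$

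the first estimate follows. That estimate and $\|P_b^\pm F\|^2+\|(I-P_b^\pm)F\|^2=\|F\|^2$ give

$$\|\beta_bJP_b^\pm F\|^2+\|\beta_bJ(I-P_b^\pm)F\|^2=\|\beta_bJF\|^2+O(\eta\|F\|^2),$$

which implies the second. $\square$

We shall smooth in $b$ with a logarithmic cutoff. Put $T:=\frac12\log(1/\delta)\asymp\log N$. Identify $[0,1)$ with the circle, and let $\mathcal A$ multiply the $k$th Fourier coefficient by $(1-T^{-1}\log(1+|k|))_+$. It is a self-adjoint contraction which fixes constants.

**Lemma 6.3.** *On $L_2([0,1]\times\mathcal Z)$,*

$$\|\mathcal A\chi^\pm-\chi^\pm\mathcal A\|\le C/T,\qquad\|\beta\mathcal A\|=\|\mathcal A\beta\|\le C\delta^{1/4}.$$

*Proof.* Fix $z$. The $k$th Fourier coefficient of $\chi^\pm$ is $O(1/|k|)$. Put $x=1+|k|$ and $y=1+|k'|$. The $(k,k')$ entry of the commutator vanishes if $x=y$, and otherwise is at most

$$\frac CT\,\frac{\log(x/y)}{x-y}\le\frac C{T\sqrt{xy}}\min\Big(\frac xy,\frac yx\Big)^{1/4}.$$

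Schur's test with weight $x^{-1/2}$ gives the first bound. The squared Hilbert–Schmidt norm of $\beta(\cdot,z)\mathcal A$ is at most $Ce^T\delta=C\delta^{1/2}$, which gives the second. $\square$

## 7. The lower estimate

We need one more published result. Sogge [So, (1.11)] proved that if $Y\in\mathcal H_\ell$ and $\Lambda_\ell^{-1/2}\le r\le1$, then the norm of $Y$ on any cap of radius $r$ is at most $Cr^{1/2}\|Y\|$. By duality, if $F$ is supported in two caps of radius $O(\sigma)$, then

$$\|\operatorname{proj}_{\mathcal H_\ell}F\|^2\le C\sigma\|F\|^2,\qquad\ell\ge N/2.\tag{7.1}$$

**Theorem 7.1.** *Let $d\ge3$, $n\ge2$, and $\varepsilon\ge0$. Suppose that a system $\mathcal R$ of ridge functions on $\mathbf B^d$ satisfies $E(f,\mathcal R)\le\varepsilon\|f\|_{L_2(\mathbf B^d)}$ for all polynomials $f$ of degree at most $n$. Then*

$$\kappa(\mathcal R)\ge c\Big(\varepsilon+\frac1{\log n}\Big)^{-2},$$

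*where $c$ depends only on $d$.*

*Proof.* Put $K:=\kappa(\mathcal R)$ and $N:=\lfloor n/2\rfloor$. We may assume that $N$ is large, $\varepsilon$ is small, and $K\le\log^2N$. Normalize the system as in section 5, and write $E:=E_D$. By Lemma 5.1, the norms of $E$ and $E_{2D}^{\rm lo}$ are at most a power of $N$. Thus (5.1) and (6.1) give

$$P(e^{i\varphi_b^\pm}E\mathbf a)=E_0(e^{i\varphi_b^\pm}\mathbf a)+O(\eta\|\mathbf a\|),\qquad\text{and so}\qquad\|\mathbf a\|\le2\|P_b^\pm E\mathbf a\|.\tag{7.2}$$

*Step 1. Removing the low levels.* Let $N\le m\le(1+\eta^2)N$. Let $f_{m,b}$ be the part of $e^{i\varphi_b^-}G_m$ with degrees in $[N/2,m]$, placed at level $m$. It represents a polynomial of degree at most $n$. By (6.2) and the spectral theorem,

$$f_{m,b}=e^{i\varphi_b^-}G_m+O(\eta),\qquad P_b^+G_m=O(\eta).\tag{7.3}$$

Let $E^\dagger f$ be the coefficient sequence of the best approximation to $f$ from the closed span of $\mathcal R$. Then $\|E^\dagger\|\le1$.

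Choose $m$ uniformly in its range and apply a uniformly random rotation to $f_{m,b}$. The covariance operator of this random vector acts as a scalar on each $\mathcal H_\ell$ at each level. By (7.1) and $\dim\mathcal H_\ell\asymp\ell^{d-2}$, its norm is at most $C\sigma\eta^{-2}N^{1-d}$. By Lemma 5.1, the mean squared norm of the image of this vector under $E_{2D}^{\rm lo}E^\dagger$ is therefore at most

$$CKM^d\sigma\eta^{-2}N^{1-d}=CK\eta^6(M/N)^{d-3}\le\eta^2.$$

Integrate over $b$. After fixing a suitable $m$ and rotating the system, we may assume that

$$\int_0^1\|E_{2D}^{\rm lo}E^\dagger f_{m,b}\|^2db\le\eta^2.\tag{7.4}$$

Let $G$ be the part of $G_m$ of degree at most $2m$, placed at level $m$. By (6.2) with $b=t=0$, we have $G=G_m+O(\eta)$. Define

$$\mathbf a_b:=e^{-i\varphi_b^-}E^\dagger f_{m,b},\qquad W_b:=E^{\rm hi}\mathbf a_b.$$

From now on we drop the index $b$, and all norms include integration over $b$. The hypothesis, (7.2), and (7.3) give the first relation below. The second follows from (7.4), (6.1), and (5.1) with $D'=D$:

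$$P^-W=G+O(\varepsilon+\eta),\qquad\|E^{\rm lo}\mathbf a\|\le C\eta.\tag{7.5}$$

In particular $\|W\|\ge1/2$. Put $\rho:=(\varepsilon+1/T)\|W\|$. Errors of size $\eta^{1/2}\|W\|$ or $\delta^{1/4}\|W\|$ are $O(\rho)$.

*Step 2. Smoothing.* Apply Lemma 6.2 at all high levels at once, and note that $J$ commutes with $\mathcal A$. For $F=W$ or $F=G$, Lemmas 6.2(b) and 6.3 give

$$\mathcal AJP^\pm F=\mathcal A\chi^\pm JF+O(\rho),\qquad JP^\pm\mathcal AF=\chi^\pm\mathcal AJF+O(\rho).\tag{7.6}$$

The first relation uses the bound on $\mathcal A\beta$, and the second uses the bound on $\beta\mathcal A$. Since $\mathcal AG=G$, relations (7.5), (7.6), and the commutator bound yield

$$\chi^-\mathcal AJW=JG+O(\rho).\tag{7.7}$$

Hence $P^-\mathcal AW=G+O(\rho)$, and so

$$\|P^-(W-\mathcal AW)\|\le C\rho.\tag{7.8}$$

Next, (7.3) and (7.6) give $\chi^+JG=O(\rho)$. Using $\chi^+(1-\chi^-)\le\beta$ and (7.7), we obtain

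$$\|P^+\mathcal AW\|\le\|\chi^+\chi^-\mathcal AJW\|+\|\beta\mathcal AJW\|+C\rho\le C\rho.\tag{7.9}$$

*Step 3. Conclusion.* Apply (7.2) with the minus sign to $\mathbf a-\mathcal A\mathbf a$, and with the plus sign to $\mathcal A\mathbf a$. By (7.5), (7.8), (7.9), and Lemma 5.1,

$$\|\mathbf a\|\le2\|P^-(W-\mathcal AW)\|+2\|P^+\mathcal AW\|+6\|E^{\rm lo}\mathbf a\|\le C\rho\le C\Big(\varepsilon+\frac1T\Big)\sqrt K\,\|\mathbf a\|.$$

Since $\mathbf a\ne0$ and $T\asymp\log n$, the theorem follows. $\square$

**Theorem 7.2.** *Let $d\ge3$ and $\alpha>0$. There are positive constants $c_1,\dots,c_4$, depending only on $d$ and $\alpha$, such that*

$$c_1e^{-c_2\sqrt K}\le\mathcal E_\alpha(K,\mathbf B^d)\le c_3e^{-c_4\sqrt K},\qquad K\ge1.$$

*Proof.* The upper estimate follows from Theorem 4.1 for large $K$, and is trivial for bounded $K$.

Let $\kappa(\mathcal R)\le K$ and take $n:=\lceil e^{C\sqrt K}\rceil$ with $C$ large. By Theorem 7.1, some polynomial $f$ of degree at most $n$ and unit $L_2$ norm has $E(f,\mathcal R)\ge cK^{-1/2}$. Markov's inequality on the ball gives $\|f\|_{W^\alpha(L_2(\mathbf B^d))}\le Cn^{2\alpha}$. Thus $\mathcal E_\alpha(K,\mathbf B^d)\ge cK^{-1/2}n^{-2\alpha}$. $\square$

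## 8. Examples and further remarks

Theorem 7.2 applies to the spaces $Y_n$ of [P], and to any fixed hidden layer that achieves a power rate of approximation.

**Corollary 8.1.** *Let $d\ge3$ and $\alpha,s>0$. Suppose that the spaces $Y_n$ approximate the unit ball of $W^\alpha(L_2(\mathbf B^d))$ in $L_2$ with error $O(n^{-s})$. Then every basis of $Y_n$ consisting of ridge functions has condition number at least $c\log^2n$, with $c>0$ independent of $n$.*

No choice of activation functions avoids this growth. Neither does rescaling the neurons or recombining neurons with a common direction. On the other hand, the profiles in Theorem 4.1 can be replaced by sufficiently close piecewise linear functions. Each ridge function there can thus be realized by a group of parallel ReLU neurons.

Our second application concerns the analogue of equally spaced points asked for in [P]. Marzo [M] showed that the sphere has no complete interpolating arrays in $L_p$ for $p\ne2$. For $p=2$, their absence can be derived from [OC] or [W] by a scaling limit; compare [H]. We obtain a rate at every degree.

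**Corollary 8.2.** *Let $d\ge3$ and $n\ge2$, and let $V$ be the dimension of the space of spherical polynomials of degree at most $n$. Suppose that nodes $\omega_1,\dots,\omega_V\in\mathbf S^{d-1}$ and weights $w_j>0$ satisfy*

$$\|F\|^2\le\sum_{j=1}^Vw_j|F(\omega_j)|^2\le K\|F\|^2$$

*for all such polynomials $F$. Then $K\ge c(d)\log^2n$.*

*Proof.* This polynomial space is the orthogonal sum $\Pi_n\oplus\Pi_{n-1}$. The $V$ ridge functions

$$w_j^{1/2}\big(\nu_n^{1/2}\mathcal U_n+\nu_{n-1}^{1/2}\mathcal U_{n-1}\big)(\mathbf x\cdot\omega_j)$$

form a basis of the levels $n-1$ and $n$, and satisfy (1.1) with $A=1$ and $B=K$. Repeat the proof of Theorem 7.1 with $N=m=n$. Its approximation hypothesis was used only at level $m$, where it now holds with $\varepsilon=0$. No averaging is needed for (7.4), since $E_{2D}^{\rm lo}=0$. $\square$

Three questions remain open. First, we have not matched the constants $c_2$ and $c_4$. Second, the systems of Theorem 4.1 have polynomial size, and we do not know whether condition number $O(\log^2(1/\varepsilon))$ is compatible with the optimal size $O(\varepsilon^{-d/\alpha})$. Third, our lower estimate covers only balls and, by affine invariance, ellipsoids. It would be interesting to know for which convex bodies it holds.

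## 9. Appendix

**A1. Proof of the first estimate in Lemma 5.1.** Put $\gamma:=1/(9(d-1))$ and $k:=2D/\gamma$, an even integer. Let $\{H_s\}$ be a real orthonormal basis of $\mathcal H_k$ divided by $(\dim\mathcal H_k)^{1/2}$. By rotation invariance,

$$\sum_sH_s^2=1,\qquad\sum_sH_s\nabla H_s=0,\qquad\sum_s|\nabla H_s\cdot w|^2=\frac{\Lambda_k}{d-1}|w|^2$$

for tangent vectors $w$.

At a level $m\ge C_0D$, the operator $U:=\sum_sH_sPH_s$ commutes with rotations. So it acts on $\mathcal H_\ell$ as a scalar $u_\ell$. We claim that $u_\ell\ge\gamma$ for $\ell\le m+D$. If $\ell+k\le m$, then $u_\ell=1$.

Otherwise $\ell/D$ is large. Take a unit vector $Y\in\mathcal H_\ell$, and let $\ell'$ be the random integer with

$$\Pr(\ell'=r)=\sum_s\|\operatorname{proj}_{\mathcal H_r}(H_sY)\|^2.$$

Then $|\ell'-\ell|\le k$ and $u_\ell=\Pr(\ell'\le m)$. The variable $x:=(\Lambda_{\ell'}-\Lambda_\ell-\Lambda_k)/(3k\ell)$ satisfies $|x|\le1$. The identity

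$$(-\Delta-\Lambda_\ell-\Lambda_k)(H_sY)=-2\nabla H_s\cdot\nabla Y$$

gives $\mathbb Ex=0$ and $\mathbb Ex^2\ge4\gamma$. The negative part of $x$ therefore has mean at least $2\gamma$, and $\Pr(x\le-\gamma)\ge\gamma$. On this event,

$$\Lambda_{\ell'}\le\Lambda_\ell+\Lambda_k-6D\ell\le\Lambda_m,$$

because both $\Lambda_\ell-\Lambda_m$ and $\Lambda_k$ are at most $3D\ell$ when $C_0$ is large. This proves the claim.

Now let $F=(F_m)$ have finitely many nonzero components, with $F_m\in\Pi_{m+D}$ and $m\ge M$. Put $F_m^s:=P(H_sU^{-1}F_m)\in\Pi_m$. Then

$$F=\sum_sH_sF^s,\qquad\sum_s\|F^s\|^2=\langle U^{-1}F,F\rangle\le\gamma^{-1}\|F\|^2.$$

The $j$th entry of $(E_D^{\rm hi})^*F$ is

$$\sum_m\overline{\hat r_j(m)}\,\nu_m^{-1/2}F_m(\omega_j)=\sum_sH_s(\omega_j)\langle F^s,R_j\rangle.$$

Its squared modulus is at most $\sum_s|\langle F^s,R_j\rangle|^2$. Summing over $j$ gives at most $K\gamma^{-1}\|F\|^2$. $\square$

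**A2. Proof of (6.3).** Normalize $\|F\|+m^{-1}\|\nabla F\|=1$, and recall that $m\ge M\ge\sigma^{-2}$. Put $V_l:=-im^{-1}\nabla\mu_l\cdot\nabla$. The product rule gives

$$X_{b,t}=X+N^{1/4}bV_2+\Big(t-\frac{b^2}2\Big)V_1+\frac{Nb^2}{2m}|\nabla\mu_2|^2+\eta^2\sum_lb^{l+2}V_l,$$

up to multiplication by a function of size $O(N^{3/4}/m)=O(\eta^4)$. Since $N/m\le N^{1/4}$ and $N^{1/4}\sigma=N^{-1/8}\le\eta^4$, it suffices to prove

$$JXF=\frac{\Lambda_\ell-\Lambda_m}{2mN^{1/2}}JF+O(N^{-1/8}),\qquad J(wF)=w(p)JF+O(\sigma),\qquad JV_lF=v_lJF+O(\sigma),$$

where $w=|\nabla\mu_2|^2$.

The first relation holds because $2\nabla\psi_p\cdot\nabla F+F\Delta\psi_p$ has norm $O(m/\sigma)$ in $L_2(dp\,d\xi)$. The second follows from the size of the support of $\psi_p$.

For the third, let $A:=\nabla\mu_l(p)\,p^{\mathsf T}-p\,\nabla\mu_l(p)^{\mathsf T}$ and $\partial_A:=(A\xi)\cdot\nabla$. On the support of $\psi_p$ we have $\nabla\mu_l(\xi)=A\xi+O(\sigma)$. Hence, in $L_2(dp\,d\xi)$,

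$$\psi_pV_lF=-im^{-1}\partial_A(\psi_pF)+O(\sigma+(m\sigma)^{-1}).$$

The operator $-i\partial_A$ is self-adjoint, so in the definition of $J$ we may move it onto $Y_\ell\circ O^{-1}$. In the coordinates given by $O$, the field $\partial_A$ is a combination of the fields $\partial_{rs}:=\xi_r\partial_s-\xi_s\partial_r$, $r<s$, with bounded coefficients. The coefficient of $\partial_{12}$ is $o_2\cdot Ao_1=\zeta\cdot\nabla\mu_l(p)$. Since $-i\partial_{12}Y_\ell=\ell Y_\ell$, this field contributes $v_lJF$.

The other vectors $\partial_{rs}Y_\ell$ lie in $\mathcal H_\ell$, and their squared norms sum to $\Lambda_\ell-\ell^2=(d-2)\ell$. By Schur's orthogonality relations, their contribution has squared norm at most

$$\frac C{m^2}\int_{\mathbf S}\sum_\ell\ell\,\|\operatorname{proj}_{\mathcal H_\ell}(\psi_pF)\|^2dp\le\frac C{m^2}\int_{\mathbf S}\|\psi_pF\|\,\|\nabla(\psi_pF)\|\,dp\le\frac Cm\le C\sigma^2.\qquad\square$$
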